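\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Cohesion, Curvature, and Structural Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Ideological agents decide whom to tolerate, invest in alliances, and gain from cohesion in their disputes. \citet{allmis} proposes this game and states that effective enough cohesion splits society into two cliques. We correct and sharpen that characterization when cohesion $y$ pays $\beta y^\alpha$. If the effort cost is below an explicit bound, which shrinks with the population $n$, every Nash equilibrium is segregated, even for $\beta=0$. If in addition $\alpha>1$, a value of $\beta$ of order $1/n$ forces two cliques in every pairwise equilibrium. For any effort cost and large $\beta$ and $n$, an ordered pairwise equilibrium has at most $\lfloor 2+1/\alpha\rfloor$ components, and for $\alpha=1$ it consists of two cliques unless two groups tie exactly in size. With ratio contests, large $n$ and $\alpha\neq1$, the bound is attained, and over a range of effort costs the two-clique prediction fails however large $\beta$ is.
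\end{abstract}

\noindent\textbf{Keywords: Signed Networks, Structural Balance, Tolerance, Contests}

\noindent\textbf{JEL Classification Numbers: C72, D74, D85}

\section{Introduction}

Some political landscapes settle into two hostile camps. Others sustain several camps, or a chain of factions in which each cooperates with its neighbors and fights the rest. One candidate explanation for the difference is the reward for \textit{cohesion}, that is, for having allies who share one's opponents.

\citet{allmis} builds a model around this idea. Agents on an ideological line choose an interval of tolerated types and an effort. Mutual tolerance creates an alliance, efforts determine its weight, and all other pairs are in dispute. His Proposition 1 states that there is a unique bilateral equilibrium. His main result, Proposition 2, states that there are two thresholds such that this equilibrium has two cliques when cohesion is highly effective, more cliques when it is moderately effective, and overlapping neighborhoods otherwise. The thresholds and the number of cliques are left unspecified.

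We ask when segregation is in fact forced, at which threshold, and into how many cliques. We use his parametric technology, in which cohesion $y$ pays $\beta y^\alpha$, and we allow agents to differ arbitrarily in their cost of tolerance. The original statement turns out to be false in its full generality. We therefore prove stronger conclusions under explicit hypotheses and give counterexamples outside them.

First, segregation does not require cohesion. If the effort cost is below an explicit bound, which is small in a large society, then every Nash equilibrium is a partition into cliques of ideologically consecutive agents. The reason is congestion. An agent who shares an ally with an opponent can weaken that opponent by taking up the ally's attention.

Second, the curvature $\alpha$ limits the number of camps. Here we study \textit{pairwise equilibria}, which are Nash equilibria in which no two agents profit from changing the alliances. They include all bilateral equilibria. For any effort cost, an ordered pairwise equilibrium has at most $2+1/\alpha$ components once cohesion passes an explicit threshold (for $\alpha<1$, the society must also be large enough). With cheap effort and $\alpha>1$, exactly two cliques remain, and the threshold is of order $1/n$. With $\alpha=1$ and large $\beta$, an ordered pairwise equilibrium has two cliques at any effort cost, barring an exact tie in group sizes.

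Third, these results are sharp for ratio contests in large societies. A single inequality determines, up to the case of equality, which partitions into large consecutive cliques are equilibria at high cohesion. It shows that every number of cliques from two to $2+1/\alpha$ occurs when $\alpha\ne1$. For $\alpha>1$ and moderate effort costs, a chain of five overlapping factions is a bilateral equilibrium no matter how large $\beta$ becomes.

The model is due to \citet{allmis}, who combines the socialization technology of \citet{cabrales} with tolerance in the spirit of \citet{genicot}. Structural balance goes back to \citet{cartwright}. \citet{hillera}, \citet{huremovic} and \citet{cisneros} obtain partitions into hostile groups in other games of signed network formation, and \citet{sadler} give conditions on spillovers under which stable networks are built from cliques. Our chain of factions is a strategic counterpart of the jammed states of \citet{antal} and \citet{marvel}, which are unbalanced networks that no change of a single link improves. Bilateral equilibrium is from \citet{goyal}. Our weaker concept adapts pairwise stability \citep{jackson} to a game with efforts, in the spirit of \citet{hillerb}.

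Section \ref{model} sets up the game. Section \ref{char} derives the restrictions on equilibrium networks, and Section \ref{tech} constructs equilibria. Section \ref{disc} discusses the solution concept and the limits of the results, and Section \ref{concl} closes. The appendix contains the proofs.

\section{The model}\label{model}

\textbf{Players:} The set of players is $N=\{1,\dots,n\}$, with $n\ge3$. Their types $0\le\theta_1<\dots<\theta_n\le1$ are arbitrary.

\textbf{Strategies:} Player $i$ chooses an effort $x_i\ge0$, at unit cost $c>0$, and an interval $\mathbf t_i=[\underline t_i,\bar t_i]\subseteq[0,1]$ containing $\theta_i$. The interval costs
\[
T_i=\tau_i\left[(\theta_i-\underline t_i)^2+(\bar t_i-\theta_i)^2\right],\qquad \tau_i>0 .
\]
With $\bar\tau=\max_i\tau_i$ we have $0\le T_i\le\bar\tau$. Player $i$ is \textit{active} if $x_i>0$. She tolerates the set $K_i=\{j:\theta_j\in\mathbf t_i\}$.

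\textbf{Network formation:} If $i$ and $j$ are active and tolerate each other, possibly with $i=j$, then
\[
g_{ij}=\min\left\{1,\frac{x_ix_j}{D_{ij}}\right\},\qquad D_{ij}=\sum_{l\in K_i\cup K_j}x_l .
\]
Otherwise $g_{ij}=0$. The \textit{allies} of $i$ are $N_i=\{j:g_{ij}>0\}$, so an active player is her own ally. Her degree is $k_i=|N_i|$, and her \textit{opponents} are $E_i=N\setminus(N_i\cup\{i\})$. A link is \textit{tight} if $x_ix_j=D_{ij}$.

\textbf{Network definitions:} A profile is \textit{ordered} if $\underline t_i$ and $\bar t_i$ are nondecreasing in $i$. A \textit{clique} is a component whose members are all allied with each other. A network is \textit{segregated} if all its components are cliques, and is an \textit{overlapping society} otherwise. It exhibits \textit{strong structural balance} if it consists of two cliques. We call a network \textit{tied} if $N$ splits into three groups of consecutive players, each made up of mutual allies, and the two largest groups have exactly the same size. A tied network may have links across groups.

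\textbf{Benefits:} The \textit{strength} of $i$ is $\lambda_i=\sum_jg_{ij}$, and her \textit{cohesion} against $j$ is $|N_i\setminus N_j|$. For $\alpha>0$ and $\beta\ge0$, her utility is
\[
u_i=H_i+\beta V_i-cx_i-T_i,\qquad
H_i=\sum_{j\in E_i}h(\lambda_i,\lambda_j),\qquad
V_i=\sum_{j\in E_i}|N_i\setminus N_j|^\alpha .
\]
Thus $i$ has a dispute with every opponent.\footnote{\citet{allmis} writes $K_i$ both for the tolerated set and for the neighborhood. We follow his definition of a dispute as a pair with $g_{ij}=0$, which he also applies to unreciprocated tolerance in his Figure 4.} His measure of the effectiveness of cohesion is
\[
\underline\delta=\min_{y\in\{1,\dots,n-2\}}\beta\left[y^\alpha-(y-1)^\alpha\right],
\]
which equals $\beta$ when $\alpha\ge1$.

The contest function $h:[0,n]^2\to[-\frac12,\frac12]$ is nondecreasing in its first argument and nonincreasing in its second, and $h(\lambda,\lambda)=0$. On $(0,n]^2$ it is continuously differentiable, with partial derivatives $h_1>0>h_2$. For $\phi\in(0,1]$, this covers the \textit{ratio form} and the \textit{difference form},
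\[
h(\lambda,\lambda')=\frac{\lambda^\phi}{\lambda^\phi+\lambda'^{\,\phi}}-\frac12
\qquad\text{and}\qquad
h(\lambda,\lambda')=\frac1{1+\exp(\phi(\lambda'-\lambda))}-\frac12 ,
\]
with $h(0,0)=0$. Define
\[
\eta=\min_{[1/2,n]^2}\min\{h_1,-h_2\},\qquad \bar c=\frac{\eta^2}{16n^3}.
\]
Effort is \textit{cheap} if $c\le\bar c$. In the ratio form $\eta\ge\phi/(8n^2)$, so $\bar c\ge\phi^2/(1024n^7)$.

\textbf{Equilibrium:} A deviation is \textit{profitable} if some deviator gains and no deviator loses. It \textit{changes the alliances} if it changes some $N_i$. A \textit{bilateral equilibrium} admits no profitable deviation by one or two players. A \textit{pairwise equilibrium} is a Nash equilibrium in which no two players have a profitable deviation that changes the alliances. Every bilateral equilibrium is pairwise, so the restrictions derived in the next section also apply to the concept used by \citet{allmis}.

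\section{Equilibrium characterization}\label{char}

We begin by recording that nobody pays for more tolerance than her alliances need.

\begin{lemma}\label{hull}
If $\beta>0$, all players are active in every Nash equilibrium. In a Nash equilibrium in which all players are active, each player $i$ has an opponent, and $\mathbf t_i$ is the smallest interval containing the types of her allies. If such an equilibrium is ordered, then $K_i=N_i$ for all $i$.
\end{lemma}

Our first theorem gives orderedness and segregation with no condition on cohesion. It uses only unilateral deviations.

\begin{theorem}\label{cheap}
Let $c\le\bar c$, $\alpha>0$ and $\beta\ge0$. Every Nash equilibrium is ordered, and its network consists of at least two cliques of consecutive players. All alliances have weight one, and $x_i=k_i$ for every $i$.
\end{theorem}

Cheap effort first drives every link to its maximal weight. Nobody then spends more than is needed to keep her own links at that weight, which bounds efforts independently of $c$. If an ally of $i$'s opponent tolerated $i$, a large effort by $i$ would dilute the link between the two at little cost. Only consecutive cliques are safe from this.

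The next theorem holds at every effort cost. Let
\[
\varepsilon=\alpha-\frac1{\lfloor1+1/\alpha\rfloor}>0,
\qquad
\delta^{**}=
\begin{cases}
\dfrac{6(1+\bar\tau)}{\varepsilon n}&\text{if }c\le\bar c,\\[2ex]
\dfrac{6(n+\bar\tau)}{\varepsilon n}&\text{if }c>\bar c.
\end{cases}
\]

\begin{theorem}\label{count}
Let $c>0$ and consider an ordered pairwise equilibrium.
\begin{enumerate}[(i)]
\item Suppose that $\underline\delta\ge\delta^{**}$ and, if $\alpha<1$, that $n\ge6/\varepsilon$. Then the network has at most $2+1/\alpha$ components.
\item Suppose that $\alpha=1$ and $\beta\ge n+\bar\tau$. Then the network exhibits strong structural balance or is tied.
\end{enumerate}
\end{theorem}

For part (i), take a player of degree $k$ who makes peace with someone in another component. She gives up one dispute, worth $\beta k^\alpha$ in cohesion benefits. In return she gains about $\beta\alpha k^{\alpha-1}$ against each common opponent. The two smallest components therefore attract each other once the rest of society is more than $1/\alpha$ times as large as either.

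In part (ii), incentives reduce to a majority rule: two players are allies exactly when more than half of the opponents of each are opponents of both. On a line, this rule leaves room for overlaps only if group sizes tie.

Combining the theorems removes the assumption of orderedness.

\begin{corollary}\label{two}
Let $c\le\bar c$, $\alpha>1$ and $\beta\ge\dfrac{6(1+\bar\tau)}{(\alpha-1)n}$. Every pairwise equilibrium exhibits strong structural balance.
\end{corollary}

\section{Dispute technology and the number of cliques}\label{tech}

We now construct equilibria, using the ratio form throughout. Fix $\omega\in(0,\frac12]$, a lower bound on the population share of each group. Call the effort cost \textit{moderate} if
\[
\frac{2}{\omega^3n}\le c\le\frac{\phi\,\omega^4}{32}.
\]
Any fixed $c\le\phi\omega^4/32$ is moderate in a large enough society. For a partition into cliques whose two smallest sizes are $b\le a$, let
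\[
\Gamma=a^\alpha-(n-a-b)\left[(a+1)^\alpha-a^\alpha\right].
\]

\begin{theorem}\label{exist}
Let $h$ be in ratio form. There are $n_0$ and $C$, depending only on $\alpha$, $\phi$ and $\omega$, such that the following holds for $n\ge n_0$, all types and all $\tau_1,\dots,\tau_n$.
\begin{enumerate}[(i)]
\item Let $c>0$. Take a partition into two or more cliques of consecutive players, each of size at least $\omega n$. If $\Gamma>0$ and $\beta\Gamma\ge C[(1+c)n+\bar\tau]$, it arises in an ordered pairwise equilibrium, and in an ordered bilateral equilibrium if $c$ is moderate. If $\Gamma<0$, it arises in no pairwise equilibrium once $\beta$ is large enough.
\item Let $\alpha>1$ and $\omega\le1/(6\alpha)$. If $c$ is moderate and $\beta n^\alpha\ge C(n+\bar\tau)$, some ordered bilateral equilibrium is an overlapping society. It has five consecutive groups with sizes proportional to $1:\alpha:\alpha:\alpha:1$, up to rounding. Two players are allies exactly when they belong to the same group or to adjacent groups.
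\end{enumerate}
\end{theorem}

With two cliques, $\Gamma\ge(n/2)^\alpha$. Hence, for fixed $\alpha>1$, $\beta>0$ and $\bar\tau$, a large society with cheap effort has pairwise equilibria, and by Corollary \ref{two} all of them have two cliques. Part (i) also shows that the bound in Theorem \ref{count} cannot be lowered.

\begin{corollary}\label{sharp}
Let $h$ be in ratio form, let $\alpha\ne1$, and let $n$ be large enough. For every $c>0$ and all sufficiently large $\beta$, an ordered pairwise equilibrium consisting of $m$ cliques exists if and only if $2\le m\le2+1/\alpha$.
\end{corollary}

Table \ref{tab} collects the results. Its last row contradicts Proposition 2(i) of \citet{allmis} for every positive $\alpha\ne1$, under his own solution concept and with a common $\tau$. Since many different cuts into two cliques are bilateral equilibria, the uniqueness claim in his Proposition 1 fails as well.

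\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.1cm}|p{3.4cm}|p{2.6cm}|p{3.2cm}}
&$\alpha<1$&$\alpha=1$&$\alpha>1$\\\hline
Cheap effort, all pairwise equilibria&segregated, with $2$ to $\lfloor2+1/\alpha\rfloor$ cliques&two cliques, or tied&two cliques\\\hline
Moderate cost, ordered bilateral equilibria&three cliques occur&two cliques, or tied&overlapping societies occur
\end{tabular}
\caption{Equilibrium networks in the ratio form, for small $\omega$, large $n$ and large $\beta$.}
\label{tab}
\end{table}

\section{Discussion}\label{disc}

\textbf{Collusion in efforts:} A bilateral equilibrium must also withstand agreements between two opponents that leave all alliances intact. With cheap effort, this demands too much.

\begin{proposition}\label{none}
Let $h$ be in ratio or difference form and let $c\le\bar c$. In any bilateral equilibrium, every clique is a single player. In particular, no bilateral equilibrium exists under the hypotheses of Corollary \ref{two}.
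\end{proposition}

One player congests her own clique, and an opponent repays her by lowering his effort. Joint deviations by opponents also destabilize contest networks in \citet{huremovic}. The proposition contradicts the existence claim in Proposition 1 of \citet{allmis}, and it is our reason for working with pairwise equilibrium.

\textbf{Ties:} The exception in Theorem \ref{count}(ii) cannot be dropped. Take the ratio form, $\alpha=1$, and three large groups of equal size whose types are separated by gaps of at least $1/4$. If all $\tau_i\ge16(1+c)n$, the three cliques arise in a pairwise equilibrium for all large $\beta$. We verify this at the end of the appendix.

\textbf{Heterogeneous flexibility:} \citet{allmis} leaves open which networks form when extremists find tolerance cheaper than moderates do. Theorem \ref{cheap} answers this for cheap effort. Whatever the $\tau_i$, cliques are consecutive, and the two most extreme players are never allies.

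\textbf{Limits of the results:} Theorem \ref{exist}(ii) shows that the bound on $c$ in Theorem \ref{cheap} must shrink at least as fast as $1/n$ in the ratio form. We do not determine its exact order. For $c>\bar c$, we do not classify unordered equilibria or equilibria at low cohesion. Lemma 1 of \citet{allmis} states that all bilateral equilibria are ordered, but none of our proofs relies on it.

\section{Conclusion}\label{concl}

A large reward for cohesion does not by itself produce two camps. Congestion segregates society when effort is cheap, and at high cohesion the curvature of the reward bounds the number of camps in ordered equilibria. At moderate effort costs, a large society with ratio contests can sustain three camps if returns to cohesion are decreasing, and a chain of overlapping factions if they are increasing. Predictions about polarization in this model therefore depend on the shape of those returns as well as on their level.

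\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A-\arabic{lemma}}
\renewcommand{\theequation}{A-\arabic{equation}}

\section{Proofs}

A prime on a player's variable marks its value after a deviation, and $\Delta$ marks the change. We use two observations repeatedly.

First, if an active player raises her effort, the alliances do not change, her own links weakly gain weight, and all other links weakly lose weight. So her strength does not fall, and no opponent's strength rises.

Second, $|H_i|\le(n-1)/2$ and $0\le T_i\le\bar\tau$. Hence, in any deviation,
\begin{align}
\Delta u_i&\le\beta\Delta V_i+(n-1)+\bar\tau+cx_i,\label{up}\\
\Delta u_i&\ge\beta\Delta V_i-(n-1)-\bar\tau\qquad\text{if }x_i'=x_i.\label{low}
\end{align}

\begin{proof}[Proof of Lemma \ref{hull}]
An inactive player can tolerate only herself and exert an arbitrarily small effort. This raises $V_i$ from $0$ to $n-1$ and does not lower $H_i$, so it is profitable if $\beta>0$.

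Now let all players be active. A player without opponents gains by halving her effort. If $\mathbf t_i$ is larger than the smallest interval containing the types of $i$'s allies, shrinking it to that interval preserves the alliances and lowers $T_i$. It weakly raises the weights of $i$'s links and affects no other link. It is therefore profitable.

Finally, let the equilibrium be ordered and take $j\in K_i$, say with $j>i$. We have $\bar t_i=\theta_l$ for an ally $l\ge j$ of $i$. Then $\underline t_j\le\underline t_l\le\theta_i$, so $j\in N_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cheap}]
Fix a Nash equilibrium and let $X=\sum_ix_i$. An active player can keep her alliances with an arbitrarily small effort, so $cx_i\le n-1$ and $X\le n^2/c$. Also, $1\ge h(n,\frac12)-h(\frac12,n)\ge(2n-1)\eta$, so $\eta\le1/n$. Consequently,
\begin{equation}\label{small}
c\le\frac{\eta}{16n^4},\qquad c\sqrt X\le\frac{\eta}{4\sqrt n},\qquad c\,(1+\sqrt X)<\frac\eta4 .
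\end{equation}

\noindent\textbf{Step 1: All strengths and self-loops are at least $1/2$.}
Take $i$ with $g_{ii}<1$, so that $x_i\le\sqrt X$. Let her raise her effort to $x_i'=1+\sqrt X$. If she was inactive, let her also tolerate only herself. Since $(x_i')^2\ge x_i'+X$, she obtains $g_{ii}'=1$. Her opponents are the same, none of them is stronger, and $V_i$ does not fall. By \eqref{small}, the deviation costs less than $\eta/4$.

Suppose that a weakest player $i$ has $\lambda_i<1/2$. She has an opponent $j$, since otherwise she would be active and would gain by halving her effort. The deviation gains at least $h(1,\lambda_j)-h(\lambda_i,\lambda_j)$ in this dispute. If $\lambda_j\ge1/2$, this is at least $\eta/2$. If $\lambda_j<1/2$, the same bound follows from
\[
h(1,\lambda_j)\ge h(1,\tfrac12)\ge\eta/2
\qquad\text{and}\qquad
h(\lambda_i,\lambda_j)\le h(\lambda_j,\lambda_j)=0 .
\]
So the deviation is profitable, a contradiction. All strengths thus lie in $[1/2,n]$, all players are active, and Lemma \ref{hull} applies.

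If $g_{ii}<1/2$ for some $i$, the same deviation raises $\lambda_i$ by at least $1/2$ and again gains $\eta/2$. Therefore $D_{ii}\le2x_i^2$ for all $i$.

\noindent\textbf{Step 2: All alliances have weight one.}
Suppose that $0<g_{ij}<1$ with $x_i\ge x_j$, and write $D=D_{ij}$. By Step 1, $D\le D_{ii}+D_{jj}\le4x_i^2$. The derivative of $g_{ij}$ in $x_j$ is $x_i(D-x_j)/D^2$ if $i\ne j$, in which case $D\ge2x_j$. It is $x_i(2D-x_i)/D^2$ if $i=j$. In both cases it is at least
\[
\frac{x_i}{2D}\ge\frac1{4\sqrt D}\ge\frac1{4\sqrt X}.
\]
So $j$'s marginal benefit of effort is at least $\eta/(4\sqrt X)$, which exceeds $c$ by \eqref{small}. This is a contradiction.

\noindent\textbf{Step 3: All efforts are at most $n^2$.}
Each player has a tight link. Otherwise she could lower her effort slightly without changing any weight. Let $i$ exert the highest effort, and let her link to $j$ be tight. Then $x_ix_j=D_{ij}\le nx_i$, so $x_j\le n$. Since $i\in K_j$ and $g_{jj}=1$, we get $x_i\le D_{jj}\le x_j^2\le n^2$.

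\noindent\textbf{Step 4: Cliques.}
Suppose that $l\in N_j$ and $i\in K_l\setminus N_j$, where $l=j$ is allowed. Let $i$ raise her effort to $2n^4$. By Step 3, $g_{jl}'\le1/2$. The strength of her opponent $j$, which was at least one, falls by at least $1/2$. Player $i$ gains at least $\eta/2$ and pays at most $2n^4c\le\eta/8$, a contradiction.

Thus $K_l\subseteq N_j$ whenever $l\in N_j$. Taking $l=j$ gives $K_j=N_j$. For allies $l$ and $j$ we obtain $N_l\subseteq N_j$ and, by symmetry, $N_l=N_j$. The network therefore consists of cliques of consecutive players. By Lemma \ref{hull}, there are at least two cliques and the profile is ordered.

\noindent\textbf{Step 5: Efforts.}
All links in a clique $A$ have the same denominator $D=\sum_{l\in A}x_l$. The self-loops give $x_l\ge\sqrt D$ for all $l\in A$. Each member has a tight link, so equality holds. Hence $D=|A|\sqrt D$ and $x_l=|A|$.
\end{proof}

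\begin{proof}[Proof of Theorem \ref{count}]
In both parts $\beta>0$, so $K_i=N_i$ by Lemma \ref{hull}. If two opponents extend their intervals to cover each other, they therefore create their own alliance and no other.

\noindent\textbf{Part (i).}
Suppose that there are $m>2+1/\alpha$ components, so that $m-2\ge\lfloor1+1/\alpha\rfloor$. Take one player from each of the two smallest components, say $i$ and $j$, and let them ally. We show that $i$ gains. The argument for $j$ is the same.

Let $r$ be the number of players outside these two components, and let $k=k_i$. Then $r\ge n/3$ and $r\ge(m-2)k$, so
\[
\alpha r-k\ge\varepsilon r\ge\varepsilon n/3 .
\]
Player $i$ loses her dispute with $j$. Her cohesion rises from $k$ to $k+1$ against each of the $r$ outsiders, and it falls in no remaining dispute. Hence
\[
\Delta V_i\ge r\left[(k+1)^\alpha-k^\alpha\right]-k^\alpha .
\]
If $\alpha\ge1$, this is at least $k^{\alpha-1}(\alpha r-k)\ge\varepsilon n/3$, and $\underline\delta=\beta$. If $\alpha<1$, it is at least
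\[
(k+1)^{\alpha-1}(\alpha r-k-1)\ge(k+1)^{\alpha-1}\varepsilon n/6 .
\]
In this case $n\ge6$ and $k\le n/2$, so $k+1\le n-2$ and $\underline\delta\le\beta[(k+1)^\alpha-k^\alpha]\le\beta(k+1)^{\alpha-1}$. For every $\alpha$ we conclude that
\[
\beta\Delta V_i\ge\underline\delta\,\varepsilon n/6 .
\]

If $c>\bar c$, the right side is at least $n+\bar\tau$. With unchanged efforts, $i$ gains by \eqref{low}.

If $c\le\bar c$, it is at least $1+\bar\tau$. Let both deviators choose effort $n^2$. By Theorem \ref{cheap}, total effort is then at most $3n^2$. So $g_{ii}'=g_{ij}'=1$, and each other link of $i$ has weight at least $\min\{1,k/3\}$. Whether $k\le2$ or $k\ge3$, this gives $\lambda_i'\ge k=\lambda_i$. Each remaining opponent keeps her degree, which was her strength, and so is no stronger. Thus $\Delta H_i\ge-1/2$. The extra effort costs less than $1/2$ by \eqref{small}, and the extra tolerance costs at most $\bar\tau$. Again $i$ gains, a contradiction.

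\noindent\textbf{Part (ii).}
Write $N_i=\{i^-,\dots,i^+\}$. Both endpoints are nondecreasing in $i$. For allies $i<j$,
\begin{equation}\label{sizes}
|E_i\cap E_j|=(i^--1)+(n-j^+),\qquad|N_i\setminus N_j|=j^--i^- ,
\end{equation}
and mirror formulas hold for $i>j$. Since $\alpha=1$, each $V_i$ is an integer. By \eqref{low}, a deviation that raises $V_i$ at unchanged effort raises $u_i$.

If opponents $i$ and $j$ ally, then $\Delta V_i=|E_i\cap E_j|-|N_i\setminus N_j|$. They cannot both gain, so
\begin{equation}\label{opp}
|E_i\cap E_j|\le\max\{|N_i\setminus N_j|,\,|N_j\setminus N_i|\}\qquad\text{for opponents }i,j .
\end{equation}
If $i$ drops her highest ally $j=i^+>i$, then $\Delta V_i=|N_i\setminus N_j|+1-|E_i\cap E_j|$, and this cannot be positive. By \eqref{sizes}, $|E_i\cap E_j|-|N_i\setminus N_j|$ is nonincreasing in $j$ on $\{i+1,\dots,i^+\}$. The same reasoning applies to allies below $i$. Therefore
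\begin{equation}\label{ally}
|E_i\cap E_j|>|N_i\setminus N_j|\qquad\text{for allies }i\ne j .
\end{equation}

Let $L=N_1$, $R=N_n$ and $M=N\setminus(L\cup R)$. By orderedness, $L$ and $R$ each consist of mutual allies. They are disjoint, since a player in both would have no opponent. No alliance joins them, since its members would have no common opponent, contrary to \eqref{ally}. If $M$ is empty, the network consists of two cliques.

Otherwise assume, by symmetry, that $|L|\ge|R|$. Applying \eqref{opp} to $(1,n)$ gives $|M|\le|L|$. Let $j$ be the highest player in $M$, and put $v=j^-$ and $w=j^+$.

\noindent\textbf{Case 1:} $v\in L$. Applying \eqref{ally} to $(v,j)$ gives $n-w>v-1$. If $w\in R$, applying it to $(w,j)$ gives $v-1>n-w$, which is impossible. Hence $w=j$ and $|R|>v-1$. Now \eqref{opp} for $(1,j)$ reads $|R|\le\max\{v-1,|M|\}$, so $|R|\le|M|$. On the other hand, $j\le v^+\le j^+=j$, so $N_v=L\cup M$ and $v\ne1$. Applying \eqref{ally} to $(v,1)$ gives $|R|>|M|$. This case cannot occur.

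\noindent\textbf{Case 2:} $v\in M$. Applying \eqref{opp} to $(j,n)$ gives
\[
|L|\le v-1=|E_j\cap E_n|\le\max\{|M|,|R|\}\le|L| .
\]
Equality holds throughout. So $v$ is the lowest player in $M$, and by orderedness $M$ consists of mutual allies. Moreover, $\max\{|M|,|R|\}=|L|$. The network is tied.
\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
By Theorem \ref{cheap}, the equilibrium is ordered and consists of at least two cliques. For $\alpha>1$ we have $\varepsilon=\alpha-1$ and $\underline\delta=\beta$, so Theorem \ref{count}(i) allows at most two.
\end{proof}

We prepare the proof of Theorem \ref{exist} with four lemmas. In each of its networks, let all players be active and choose the smallest interval containing the types of their allies. The profile is then ordered and $K_i=N_i$. Every group, meaning a clique in part (i), has at least $\omega n$ members for large $n$. Every player therefore has at least $\omega n$ allies and at least $\omega n$ opponents. The only alliance that a deviation can create is one between two deviators.

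Write $d_l=|N_l\setminus N_l'|$ for the number of allies that $l$ loses. Constants, and the meaning of ``large $n$'', depend only on $\alpha$, $\phi$ and $\omega$. The first two lemmas concern deviations that change the alliances.

\begin{lemma}\label{cliques}
In the network of Theorem \ref{exist}(i), there is $\kappa>0$ such that, for large $n$, any deviation by one or two players that removes an alliance gives some deviator $i$ a change $\Delta V_i\le-\kappa n^\alpha$.
\end{lemma}

\begin{proof}
A member of a clique of size $k$ has $V_i=(n-k)k^\alpha$. A deviator who becomes inactive loses all of this, so assume that the deviators remain active. Let $i$ be a deviator who loses the most allies. Write $d=d_i\ge1$ and $k=k_i$, and let $j$ be the other deviator, if there is one. With $\mu=\min\{\alpha,1\}k^{\alpha-1}$, we have $k^\alpha-(k-y)^\alpha\ge\mu y$ for $0\le y\le k$.

If $l$ is a new opponent of $i$ who does not deviate, then $N_i'\setminus N_l'$ contains only deviators. If $j$ is a new opponent, then $N_i'\setminus N_j'\subseteq N_j\setminus N_j'$, which has at most $d$ members. So if no alliance is created,
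\[
V_i'\le(n-k)(k-d)^\alpha+2^\alpha d+d^\alpha,
\qquad
-\Delta V_i\ge d\left[(n-k)\mu-2^\alpha-d^{\alpha-1}\right].
\]
If $i$ and $j$ create an alliance,
\[
V_i'\le(n-k-1)(k-d+1)^\alpha+2^\alpha d,
\qquad
-\Delta V_i\ge k^\alpha+(n-k-1)\mu(d-1)-2^\alpha d .
\]
Both $k^\alpha$ and $(n-k-1)\mu$ are at least a positive constant times $n^\alpha$, whereas $2^\alpha+d^{\alpha-1}=o(n^\alpha)$ uniformly in $1\le d\le n$. The claim follows.
\end{proof}

\begin{lemma}\label{chain}
In the network of Theorem \ref{exist}(ii), there is $\kappa>0$ such that, for large $n$, any deviation by one or two players that changes the alliances gives some deviator $i$ a change $\Delta V_i\le-\kappa n^\alpha$.
\end{lemma}

\begin{proof}
Put $e=1/\alpha<1$, $w=(e,1,1,1,e)$ and $q=n/(3+2e)$. Group $p$ has $n_p$ members, where $|n_p-qw_p|\le1$. Each $V_i$ is of order $n^{1+\alpha}$, so we may again assume that the deviators remain active.

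For $S\subseteq N$, let $W(S)=\sum_{l\notin S}|S\setminus N_l|^\alpha$, computed with the original neighborhoods. Then $V_i=W(N_i)$. If $S$ contains a share $z_p$ of each group $p$, then $W(S)=q^{1+\alpha}F_n(z)$, where $F_n$ is the function
\[
F(z)=\sum_{p=1}^5w_p(1-z_p)\Big(\sum_{s:\,|s-p|\ge2}w_sz_s\Big)^\alpha
\]
with each $w_p$ replaced by $n_p/q$. Since $\alpha>1$, the functions $F_n$ and their first derivatives converge uniformly on $[0,1]^5$ to those of $F$. Each $F_n$ is convex in every single coordinate.

\noindent\textbf{Step 1: Dropping allies.}
Write $F[12]$ for the value of $F$ at the indicator vector of $\{1,2\}$, and similarly for other sets. Then $F[\emptyset]=0$ and
\[
\begin{aligned}
F[1]&=(2+e)e^\alpha, & F[2]&=1+e,\\
F[3]&=F[24]=2e, & F[12]&=e^\alpha+(1+e)^{\alpha+1},\\
F[13]&=e^\alpha+e(1+e)^\alpha, & F[23]&=1+e+e2^\alpha,\\
F[123]&=(1+e)^\alpha+e(2+e)^\alpha,\qquad & F[234]&=2e2^\alpha .
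\end{aligned}
\]
Directly, $F[12]$ exceeds $F[1]$, $F[2]$ and $F[13]$, and $F[123]>F[23]>F[2]>F[3]$. Next, $F[123]>F[12]$, because $e[(2+e)^\alpha-(1+e)^\alpha]>e>e^\alpha$. Finally, $F[234]>F[23]$, because $2^\alpha>1+\alpha$. Together with mirror symmetry, these inequalities show that the neighborhood of each group has a strictly higher value than each of its proper subsets. For large $n$, the same holds for $F_n$ with a fixed gap $\gamma>0$.

Take $S\subseteq N_i$ with $|N_i\setminus S|=d$ and shares $z$. By convexity in each coordinate, $F_n(z)\le\mathbb E F_n(Z)$, where the $Z_p$ are independent Bernoulli variables with means $z_p$. Some group in $N_i$ has $1-z_p\ge d/n$. So $Z$ indicates a proper subset of the neighborhood with probability at least $d/n$. Hence, for a constant $\kappa_1>0$,
\begin{equation}\label{drop}
W(S)\le V_i-\gamma q^{1+\alpha}d/n\le V_i-\kappa_1dn^\alpha .
\end{equation}

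\noindent\textbf{Step 2: Adding an ally.}
Let $i$ belong to group $p$, and let her opponent $j$ belong to group $s$. For $S\subseteq N_i$, the mean value theorem gives $W(S\cup\{j\})-W(S)\le C_1n^\alpha$ for a constant $C_1>0$. If $|N_i\setminus S|$ is bounded by a constant, it gives more precisely
\begin{equation}\label{add}
W(S\cup\{j\})-W(S)=q^\alpha\,(\mu_{ps}+o(1)),
\end{equation}
where $\mu_{ps}$ is $w_s^{-1}\partial F/\partial z_s$ at the indicator vector of the neighborhood of group $p$. Differentiation yields
\[
\mu_{31}=\alpha e2^{\alpha-1}-2^\alpha,\qquad
\mu_{14}=\mu_{24}=-(1+e)^\alpha,\qquad
\mu_{15}=\alpha e^{\alpha-1}-(1+e)^\alpha .
\]
All are negative, the first because $\alpha e=1$ and the last because $(1+e)^\alpha\ge e^\alpha+\alpha e^{\alpha-1}$. By mirror symmetry, $\min\{\mu_{ps},\mu_{sp}\}<0$ for every pair of opposed groups.

\noindent\textbf{Step 3: General deviations.}
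Let $d$ be the largest number of allies lost by a deviator. Every removed alliance involves a deviator, so $\sum_ld_l\le4d$. We have $|N_i'\setminus N_l'|\le|N_i'\setminus N_l|+d_l$, and $y^\alpha$ has slope at most $\alpha n^{\alpha-1}$ on $[0,n]$. Thus each deviator $i$ satisfies
\begin{equation}\label{err}
V_i'\le W(N_i')+4\alpha dn^{\alpha-1}.
\end{equation}
Consider a deviator $i$ with $d_i=d$, and let $n$ be large. If no alliance is created, then $d\ge1$, and \eqref{drop} and \eqref{err} give $\Delta V_i\le-\kappa_1n^\alpha/2$. If an alliance is created and $d\ge4C_1/\kappa_1$, then
\[
\Delta V_i\le(C_1-\kappa_1d/2)\,n^\alpha\le-C_1n^\alpha .
\]
If an alliance is created and $d<4C_1/\kappa_1$, consider instead a deviator with $\mu_{ps}<0$. By \eqref{drop}, \eqref{add} and \eqref{err}, her change is at most $q^\alpha(\mu_{ps}+o(1))$.
\end{proof}

The other two lemmas supply the efforts. In the ratio form, for positive strengths,
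\begin{equation}\label{h1}
h_1(y,\tilde y)=\frac\phi y\,\frac{t}{(1+t)^2},\qquad t=(y/\tilde y)^\phi .
\end{equation}
When the other argument is positive, $h$ is strictly concave in its first argument and convex in its second.

\begin{lemma}\label{nash}
In the network of Theorem \ref{exist}(i), for every $c>0$, there are efforts $0<x_i\le n$ at which no unilateral deviation that preserves the alliances is profitable.
\end{lemma}

\begin{proof}
For a small $\xi>0$, consider vectors $(y_A)$ with $y_A\in[\xi,|A|]$ for each clique $A$. Map such a vector to the unique maximizers of the strictly concave functions
\[
\pi_A(y)=\sum_{B\ne A}|B|\,h(y,y_B)-cy,\qquad y\in[\xi,|A|].
\]
This map is continuous, so Brouwer's theorem gives a fixed point.

We claim that no coordinate of a fixed point equals $\xi$ when $\xi$ is small. Suppose that $y_A=\xi$, and put $Y=(n-|A|)/(2c)>\xi$. If some $y_B\ge Y$, then \eqref{h1} gives
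\[
\pi_B'(y_B)\le\frac{n-|A|}{4Y}+|A|\,h_1(Y,\xi)-c .
\]
The right side tends to $-c/2$ as $\xi\to0$, which contradicts the optimality of $y_B$. So all $y_B$ lie in $[\xi,Y]$. On this interval $h_1(\xi,\cdot)$ is decreasing, and therefore
\[
\pi_A'(\xi)\ge(n-|A|)\,h_1(\xi,Y)-c .
\]
As $\xi\to0$, $h_1(\xi,Y)$ tends to $1/Y$ if $\phi=1$ and to infinity if $\phi<1$. The right side is eventually positive, which proves the claim. By concavity, each $y_A$ maximizes $\pi_A$ on $(0,|A|]$.

Give every member of $A$ the effort $y_A$, so that her strength is $y_A$. Suppose that $i\in A$ deviates and preserves the alliances. Her interval can only widen, and her opponents' strengths do not change. Her own strength is at most $|A|$, and also at most $\sum_{l\in A}x_i'x_l'/\sum_{l\in A}x_l'=x_i'$. Hence $H_i'-cx_i'\le\pi_A(\min\{x_i',|A|\})\le\pi_A(y_A)$.
\end{proof}

\begin{lemma}\label{bil}
Let $c$ be moderate and $n$ large. In either network of Theorem \ref{exist}, there are efforts $0<x_i\le n/\omega$ at which no deviation by one or two players that preserves the alliances is profitable.
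\end{lemma}

\begin{proof}
Consider positive efforts that are constant on groups and satisfy $x_ix_l\ge D_{il}$ for all allies $i,l$. The common effort $n$ is feasible, and the self-loop constraints imply $x_i\ge\omega n$. So some feasible vector minimizes the sum over groups of their effort levels. There are at most $1/\omega$ groups, so this vector satisfies
\[
\omega n\le x_i\le n/\omega,\qquad D_{il}\ge(\omega n)^2 .
\]
All alliances have weight one. Every group has tight links to all members of some group, since otherwise its effort could be lowered.

Let a set $J$ of one or two players deviate and preserve the alliances. Their intervals can only widen. Let $\sigma_l=k_l-\lambda_l'\ge0$ be the strength lost by player $l$, and put $\sigma=\sum_{i\in J}\sigma_i$. Let $P$ be the sum of the deviators' effort increases, and $Q$ the sum of their effort reductions. We need three estimates.

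First, links that involve a deviator contribute at most $2\sigma$ to $\sum_l\sigma_l$. Every other link keeps its numerator, and its denominator rises by at most $P$. It thus loses weight at most $P/(\omega n)^2$. Hence
\begin{equation}\label{e1}
\sum_l\sigma_l\le2\sigma+P/\omega^2 .
\end{equation}

Second, take $i\in J$ and $l\in E_i$. Convexity in the second argument and $|h|\le1/2$ give
\[
h(\lambda_i',\lambda_l')-h(\lambda_i',k_l)\le\sigma_l/k_l\le\sigma_l/(\omega n).
\]
Concavity in the first argument and \eqref{h1} give
\[
h(\lambda_i',k_l)-h(k_i,k_l)\le-\sigma_i\,h_1(k_i,k_l)\le-\sigma_i\,\phi\omega/(4n).
\]
Since $i$ has at least $\omega n$ opponents,
\begin{equation}\label{e2}
\Delta H_i\le-\frac{\phi\omega^2}{4}\,\sigma_i+\frac1{\omega n}\sum_l\sigma_l .
\end{equation}

Third, suppose that $i\in J$ reduces her effort by $Q_i>0$. She had tight links to at least $\omega n/2$ players $l\notin J$. For large $n$ we have $Q\le2n/\omega<D_{il}$, and each of these links satisfies
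\[
g_{il}'\le\min\left\{1,\frac{1-Q_i/x_i}{1-Q/D_{il}}\right\}.
\]
Hence $1-g_{il}'\ge Q_i/x_i-Q/D_{il}\ge\omega Q_i/n-Q/(\omega n)^2$. Summing over these links and over the deviators gives, for large $n$,
\begin{equation}\label{e3}
\sigma\ge\left(\frac{\omega^2}2-\frac1{\omega n}\right)Q\ge\frac{\omega^2}4\,Q .
\end{equation}

No $V_i$ changes, no tolerance cost falls, and the deviators' total effort cost changes by $c(P-Q)$. Combining \eqref{e1}, \eqref{e2} and \eqref{e3},
\[
\sum_{i\in J}\Delta u_i\le-\left(\frac{\phi\omega^2}4-\frac{4c}{\omega^2}-\frac4{\omega n}\right)\sigma-\left(c-\frac2{\omega^3n}\right)P .
\]
For moderate $c$ and large $n$, both brackets are nonnegative. The deviators' total utility does not rise, so the deviation is not profitable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
\textbf{Part (i).} Suppose that members of two different cliques ally and no alliance is removed. Let $r$ be the number of players outside the two cliques. The deviator whose clique has size $k$ obtains
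\begin{equation}\label{pure}
-\Delta V_i=k^\alpha\left(1-r\left[(1+1/k)^\alpha-1\right]\right).
\end{equation}
The expression in parentheses is nondecreasing in $k$ and decreasing in $r$. At $k=a$ and $r=n-a-b$, the right side equals $\Gamma$.

Let $\Gamma>0$. For any two cliques, the larger has size $k\ge a$, and $r\le n-a-b$. Its deviator therefore has $\Delta V_i\le-\Gamma$. Since $\Gamma\le n^\alpha$, Lemma \ref{cliques} now shows that every deviation that changes the alliances gives some deviator $\Delta V_i\le-\min\{\kappa,1\}\Gamma$. If efforts are at most $n/\omega$ and $C$ is large enough, that deviator strictly loses by \eqref{up}. The efforts of Lemma \ref{nash} then yield a pairwise equilibrium. For moderate $c$, those of Lemma \ref{bil} yield a bilateral equilibrium.

Let $\Gamma<0$ and $\beta>0$. In an equilibrium with this partition, $K_i=N_i$ by Lemma \ref{hull}. By \eqref{pure}, one player from each of the two smallest cliques can ally and both raise $V_i$. By \eqref{low}, both gain when $\beta$ is large.

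\noindent\textbf{Part (ii).} Take the efforts of Lemma \ref{bil}. For $C$ large enough, Lemma \ref{chain} and \eqref{up} rule out the deviations that change the alliances. Lemma \ref{bil} rules out all others.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
Necessity follows from Lemma \ref{hull} and Theorem \ref{count}(i). For sufficiency, take $m-1$ cliques of size $a=\lceil n/m\rceil$ and one clique of the remaining $b\le a$ players. For large $n$, all sizes are at least $n/(2m)$, and
\[
\Gamma=a^\alpha-(m-2)\,a\left[(a+1)^\alpha-a^\alpha\right].
\]
This is positive if $m=2$. If $m\ge3$, then $\alpha<1$, so $(a+1)^\alpha-a^\alpha<\alpha a^{\alpha-1}$. Since $(m-2)\alpha\le1$, again $\Gamma>0$. Now apply Theorem \ref{exist}(i) with $\omega=1/(2m)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{none}]
A bilateral equilibrium has the form given in Theorem \ref{cheap}. Suppose that distinct players $i$ and $l$ share a clique, and let $j$ belong to another. Let $i$ raise her effort to $2n^2$, and let $j$ lower his by $\xi=\eta/(4n)$.

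No strength rises, since all weights were one. The strength of $i$ is unchanged. The strength of $l$ falls by at least $1/2$, because $g_{ll}'\le k_l^2/(2n^2)$. For each ally $v$ of $j$ we have $x_j'x_v'\le k_j^2-\xi=D_{jv}'$, so $\lambda_j'=x_j'=k_j-\xi$. In both contest forms, $h_1\le1$ whenever the first argument is at least $1/2$. Therefore
\[
\Delta u_i\ge\eta\xi-2n^2c\ge\frac{\eta^2}{8n}>0,
\qquad
\Delta u_j\ge\frac\eta2-n\xi=\frac\eta4>0,
\]
a contradiction. So a bilateral equilibrium has $n\ge3$ cliques, which Corollary \ref{two} excludes under its hypotheses.
\end{proof}

\begin{proof}[Verification of the tied example in Section \ref{disc}]
Use the efforts of Lemma \ref{nash}. Neither that lemma nor Lemma \ref{cliques} depends on the sign of $\Gamma$. For large $\beta$, Lemma \ref{cliques} and \eqref{up} rule out deviations that remove an alliance. A deviation that only adds an alliance has $\Delta V_i=0$ for both deviators, by \eqref{pure} with $\alpha=1$ and $r=k$. It extends an endpoint of each deviator's interval by at least $1/4$, which costs at least $\tau_i/16\ge(1+c)n$. Her gain from contests and saved effort is at most $n-1+cn$, so she loses.
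\end{proof}

\end{document}
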